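\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}

\begin{document}
\title{Calibrating the Hannan and Quinn Criterion by the Dimension Jump:\\ How Many Models Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hannan and Quinn penalty contains a constant that is unknown for many time series, and it has been proposed to read this constant off the dimension jump. We determine when the resulting criterion is strongly consistent for nested models. The answer depends on the number $K_n$ of candidates and on how the jump is located. With the largest jump, the optimal constant is preserved exactly when $K_n$ is asymptotically at least $(\log\log n)^2/\log\log\log n$. With a dimension threshold, the critical scale is $\log\log n$. On both scales we compute the minimal constant. For a fixed family, $\log\log n$ must be replaced by a power of $\log n$ given by an integral test, and the calibration must use at least three superfluous parameters. The usual rule of doubling the jump location behaves like AIC. The assumptions are verified for autoregressions and for exponential volatility models.
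\end{abstract}

\noindent\textbf{Key words}: Time series, strong consistency, HQ criterion, dimension jump, concave majorant.

\section{\textsc{Introduction}}

A penalized likelihood criterion charges a price for each parameter. To recover the true model almost surely, this price must eventually exceed the gain produced by useless parameters, and it should be as low as possible so that weak effects are not missed. For autoregressions, Hannan and Quinn \cite{HQ} showed that the price $2c\log\log n$ works for $c>1$ and fails for $c<1$. Penalties of this order have since been studied for ARMA models \cite{H80} and for general nested families \cite{GvH}.

Consistent selection has also been studied in \cite{BKK,Ken1,Ken2,Kam} for affine causal processes
\[
X_t=M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\ldots),
\]
where $(\xi_t)$ is i.i.d., centered and of unit variance. The contrast is then a Gaussian quasi-likelihood, and the critical price becomes $2\kappa\log\log n$ with $\kappa$ depending on the unknown law of the noise. Kamila \cite{Kam} proposed to calibrate it by the \emph{dimension jump} of \cite{BM,AM}. One increases the price until the selected dimension collapses, and then doubles the price found.

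Is a Hannan and Quinn (HQ) criterion calibrated in this way still strongly consistent? The jump is produced by the superfluous models, so how many of them are needed?

The theory of the dimension jump is mainly concerned with oracle inequalities at a given sample size, including for dependent data \cite{GL,CDM}. The closest result we know is Theorem 1 of Arlot's survey \cite{Arl}, which locates the jump with high probability in Gaussian regression with models of large dimension. Identification of the true model and time series are both listed as open directions there (Section 8.3.6, and Section R.4.2 of the rejoinder). Strong consistency requires different information: it is decided by the rare sample sizes at which the jump comes too early while a useless parameter looks significant.

Our main contribution is the exact minimal constant for the two usual versions of the jump (Theorem \ref{th:grow}). It rests on a joint large deviation estimate, whose speed for the largest jump among $N$ superfluous models is $\sqrt{N\log N}$ rather than $N$. We also give an integral test for fixed families (Theorem \ref{th:fix}), show that the threshold version is optimal in a natural class of calibrations (Theorem \ref{th:opt}), and show that the doubling rule is inconsistent (Theorem \ref{th:aic}).

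Two classical tools are essential. One is the description of the concave majorant of a random walk by a random permutation \cite{SA,Gol,AP}. The other is the Dvoretzky--Erd\H{o}s test \cite{DE}. Fluctuation theory was applied to AIC by Shibata \cite{Shi} and Woodroofe \cite{Woo}.

Section \ref{sec:cons} gives the procedure, the assumptions and the results. Examples follow in Section \ref{sec:ex}, and all proofs are in Section \ref{sec:proof}.

\section{\textsc{Model Selection Consistency}}\label{sec:cons}

\subsection{Model Selection Procedure}

Let $m_0\subset m_1\subset\cdots$ be nested models, each with one more parameter than the previous one, and let $m_p$ be the smallest that contains the true parameter $\theta^*$. At sample size $n$ the candidates are $m_0,\ldots,m_{K_n}$, with $K_n$ deterministic. If $L_n$ is the quasi-log-likelihood, set
\[
\Lambda_n(j)=2\sup_{\theta\in\Theta(m_j)}L_n(\theta),\qquad g_{n,j}=\Lambda_n(j)-\Lambda_n(j-1)\ge0,\qquad \lambda_n=\log\log n .
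\]
We call $g_{n,j}$ the $j$th \emph{gain}. For $s\in\R$, let $\widehat\jmath_n(s)$ be the smallest minimizer of $-\Lambda_n(j)+sj$ over $0\le j\le K_n$. This is a nonincreasing step function of $s$. Its jump is located in one of two standard ways \cite{AM,BMM,Arl}.
\begin{itemize}
\item \textbf{Largest jump.} $\widehat C_n$ is the point where $\widehat\jmath_n$ has its largest jump (the largest such point in case of ties).
\item \textbf{Threshold.} $\widehat C_n=\inf\{s:\widehat\jmath_n(s)\le K_n-k_n\}$, for a given integer $k_n\ge 1$.
\end{itemize}
Given a deterministic multiplier $a_n$, the selected order is
\begin{equation}
\widehat p_n=\widehat\jmath_n(a_n\widehat C_n).
\end{equation}
The \emph{calibrated HQ criterion} is the choice $a_n=2c\lambda_n$.

\subsection{Assumptions}

Put $N_n=K_n-p\ge1$. The following conditions are in force in all four theorems.

\medskip
\noindent\textbf{Assumption A1}: \emph{$K_n=o(\log n)$, $a_n\ge1$ and $\log a_n=o(\log n)$.}

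\medskip
\noindent\textbf{Assumption A2}: \emph{If $p\ge1$, then $\liminf_n g_{n,p}/n>0$ a.s.}

\medskip
\noindent\textbf{Assumption A3}: \emph{There are $\kappa>0$ and $\delta\in(0,1)$ such that the process can be defined on a space carrying independent standard Brownian motions $W_1,W_2,\ldots$ with}
\[
\max_{1\le i\le N_n}\Big|\frac{g_{n,p+i}}{\kappa}-\frac{W_i(n)^2}{n}\Big|=O(n^{-\delta})\quad a.s.
\]

Assumption \textbf{A3} is a pathwise form of Wilks' theorem. We prove \textbf{A2} and \textbf{A3} for two families in Section \ref{sec:ex}. If $\kappa$ were known and used in place of $\widehat C_n$, the critical value of $c$ would be $1$; see \eqref{eq:lil}.

\subsection{Consistency Result}

We begin with the estimate on which the main result depends. The \emph{faces} of $y\in\R_+^N$ are the maximal affine pieces of the least concave majorant of $j\mapsto y_1+\cdots+y_j$, $0\le j\le N$. Equivalently, they form the unique partition of $\{1,\ldots,N\}$ into consecutive blocks such that
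\begin{equation}\label{eq:face}
\begin{array}{l}
\text{the block means, called \emph{slopes}, are strictly decreasing, and}\\
\text{no initial segment of a block has a larger mean than the block.}
\end{array}
\end{equation}
For the vector of gains, $\widehat\jmath_n(s)$ is the total length of the faces of slope greater than $s$. So the jumps are located at the slopes, and their sizes are the lengths.

Let $\ell(y)$ be the largest length and $T(y)=\max_j(y_1+\cdots+y_j)/j$ the largest slope. Let $I(x)=(x-1-\log x)/2$, and define $C(y)$ and $v(x)$ as follows.
\begin{itemize}
\item For the largest jump, $C(y)$ is the slope of the first face of length $\ell(y)$, and $v(x)=\sqrt{2I(x)N\log N}$.
\item For the threshold rule, $C(y)$ is the slope of the face containing the index $N-k+1$, and $v(x)=kI(x)$.
\end{itemize}
Throughout, $Z$ is a vector of independent $\chi^2_1$ variables. Since $C$ can be discontinuous, we need upper bounds that tolerate perturbations. For $\mathcal E\subset\R_+^N$, put
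\[
\P^*(\mathcal E)=\P\big(|Z-y|_\infty\le N^{-4}\text{ for some }y\in\mathcal E\big).
\]

\begin{proposition}\label{pr:ld}
Fix $x>0$ and $\eps>0$. For the threshold rule, let $k/N$ stay in a compact subset of $(0,1)$. There is $b>0$ such that, for all large $N$, all $u\ge0$ and all integers $m\ge1$:
\begin{enumerate}
\item[(i)] if $x<1$, then $\P^*(C\le x,\ T\ge2u)\le e^{-(1-\eps)(v(x)+u)}$;
\item[(ii)] if $x<1$, then $\P\big(C(Z)\le x,\ T(Z)\ge2u,\ \ell(Z)>\sqrt N\big)\ge e^{-(1+\eps)(v(x)+u)}$;
\item[(iii)] if $x>1$, then $\P^*(C\ge x)\le e^{-b\,v(x)}$;
\item[(iv)] $\P^*(\ell\le m)\le e^5/\lfloor N/m\rfloor!$.
\end{enumerate}
\end{proposition}

Here is the main result.

\begin{theo}\label{th:grow}
Let $K_n\to\infty$ and $a_n=2c\log\log n$ with $c>0$.
\begin{enumerate}
\item For the largest jump, assume that $K_n\log\log\log n/(\log\log n)^2\to\gamma\in[0,\infty]$, and set
\[
c_{min}(\gamma)=\sup_{0<x\le1}\frac{1-\sqrt{2\gamma\,(x-1-\log x)}}{x}.
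\]
\item For the threshold rule, assume that $k_n/K_n$ stays in a compact subset of $(0,1)$ and that $k_n/\log\log n\to\gamma\in[0,\infty]$, and set
\[
c_{min}(\gamma)=\frac\gamma2\,\big(e^{2/\gamma}-1\big).
\]
\end{enumerate}
In both cases put $c_{min}(0)=\infty$ and $c_{min}(\infty)=1$. If $c>c_{min}(\gamma)$, then almost surely $\widehat p_n=p$ for all large $n$. If $c<c_{min}(\gamma)$, then almost surely $\widehat p_n>p$ infinitely often.

The value $c_{min}(\gamma)=1$ is attained if and only if $\gamma\ge1$ in case 1, and if and only if $\gamma=\infty$ in case 2.
\end{theo}

\begin{remark}
The two rules are not interchangeable. With about $(\log\log n)^{3/2}$ candidates, the threshold rule is strongly consistent for every $c>1$, while the largest jump is strongly consistent for no $c$. The theorem does not decide the case $c=c_{min}(\gamma)$.
\end{remark}

\subsection{Fixed Families and Other Calibrations}

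The family of candidates in \cite{Kam} does not grow with $n$. In that case the order of the minimal penalty changes.

\begin{theo}\label{th:fix}
Let $K_n=K$ be fixed and let $(a_n)$ be nondecreasing.
\begin{enumerate}
\item The threshold rule with fixed $k_n=k<K-p$ is strongly consistent if and only if
\begin{equation}\label{eq:test}
\sum_n\frac{1}{n\,a_n^{k/2-1}}<\infty .
\end{equation}
If the series diverges, then almost surely $\widehat p_n>p$ infinitely often.
\item If $K-p\ge3$, the largest jump rule is not strongly consistent.
\end{enumerate}
\end{theo}

Thus $k\ge3$ is necessary, and the critical multiplier is then $(\log n)^{2/(k-2)}$. Even the BIC multiplier $a_n=\log n$ is strongly consistent only for $k\ge5$.

These losses cannot be avoided by reading the same gains more cleverly. Say that a calibration is \emph{controlled by the last $k_n$ gains} if
\[
\widehat C_n\le\Phi_{k_n}(g_{n,K_n-k_n+1},\ldots,g_{n,K_n}),
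\]
where each $\Phi_k:\R_+^k\to\R_+$ is nondecreasing in every argument and positively homogeneous of degree one, and $\liminf_k\P(\Phi_k(Z)\le x)>0$ for all $x>1$. The last condition only forbids a systematic overestimation of $\kappa$. One example is the least squares slope of $\Lambda_n$ over the last $k_n+1$ models. Another is the threshold rule, with $\Phi_k=T$; see \eqref{eq:sand} and \eqref{eq:spitzer}.

\begin{theo}\label{th:opt}
The overfitting conclusions stated for the threshold rule in Theorem \ref{th:grow} (with $\gamma<\infty$) and in Theorem \ref{th:fix} hold for every calibration controlled by the last $k_n$ gains.
\end{theo}

\subsection{The Doubling Algorithm}

Algorithm 1 of \cite{Kam} uses the penalty shape $D_m\lambda_n$, where $D_m$ is the dimension. It therefore finds the jump at $\widehat C_n/\lambda_n$, and then doubles this value. The factor $\lambda_n$ cancels, so the algorithm is the case $a_n=2$.

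\begin{theo}\label{th:aic}
Let $K_n\to\infty$ and $a_n=2$. For the largest jump, and for the threshold rule with $k_n/K_n$ in a compact subset of $(0,1)$,
\[
\P(\widehat p_n=p)\longrightarrow\exp\Big(-\sum_{j\ge1}\frac{\P(\chi_j^2>2j)}{j}\Big)\approx0.71 .
\]
\end{theo}

This is the limit found for AIC in \cite{Shi,Woo}.

\section{\textsc{Examples}}\label{sec:ex}

For $\theta\in\Theta(m_j)=\R^{j+1}$, let $u_t(\theta)=\theta_0+\sum_{i=1}^j\theta_ih(X_{t-i})$. We use $L_n(\theta)=-\frac12\sum_{t=K_n+1}^nq_t(\theta)$, which depends only on $X_1,\ldots,X_n$. Assume $\theta^*_p\neq0$ if $p\ge1$, and put $\mu_4=\E\xi_0^4$.

\medskip
\noindent\textbf{Autoregression.} Here $h(x)=x$, and $X_t=u_t(\theta^*)+\sigma\xi_t$ is a stationary causal AR($p$) process with $\sigma>0$ and $\mu_4<\infty$. The contrast is $q_t(\theta)=(X_t-u_t(\theta))^2$.

\medskip
\noindent\textbf{Exponential volatility.} Here $h$ is bounded and Lipschitz, $X_t=e^{u_t(\theta^*)/2}\xi_t$, $\E\xi_0^8<\infty$ and $\mu_4>1$. The Lipschitz coefficients $\alpha_i$ of $M_{\theta^*}$ satisfy $\|\xi_0\|_4\sum_{i\le p}\alpha_i<1$, and $X$ is the stationary causal solution \cite{DW}. We assume that $h(X_0)$ is not a function of $(\xi_t)_{t<0}$. The contrast is $q_t(\theta)=X_t^2e^{-u_t(\theta)}+u_t(\theta)$.

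\begin{proposition}\label{pr:ex}
If $K_n=o(\log n)$, both families satisfy \textbf{A2} and \textbf{A3}, with $\kappa=\sigma^2$ and $\kappa=(\mu_4-1)/2$ respectively.
\end{proposition}

The minimal constants are therefore the same in both examples, whatever the law of the noise. For the largest jump, $c_{min}$ is about $1.85$, $1.12$ and $1$ at $\gamma=\frac14,\frac12,1$. For the threshold rule it is about $3.19$, $1.72$ and $1.30$ at $\gamma=1,2,4$.

We make no claim for families in which the superfluous parameters lie on a boundary, are not identifiable, or have different constants $\kappa$. This excludes the full ARMA and GARCH grids.

\section{Proofs}\label{sec:proof}

The letters $A$ and $b$ denote positive constants that may change from line to line. Put $y_n=(g_{n,p+i}/\kappa)_{1\le i\le N_n}$. Recall that $I$ is the Cram\'er transform of the $\chi_1^2$ law.

\subsection{Proof of Theorem \ref{th:grow}}

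\subsubsection{Reduction to the Superfluous Gains}\label{sec:red}

This step uses only \textbf{A1}--\textbf{A3} and serves for all four theorems. We first show that
\begin{equation}\label{eq:lil}
\limsup_{n\to\infty}\frac{T(y_n)}{2\lambda_n}=1\quad a.s.
\end{equation}
The lower bound is the law of the iterated logarithm for $W_1$. For $\beta>1$ and $z>1$, Doob's inequality gives
\[
\P\Big(\max_{t\le\beta^r}\sum_{i\le j}W_i(t)^2\ge jz\beta^r\Big)\le e^{-jI(z)}.
\]
With $z=2\beta\log r$ these bounds are summable over $j\ge1$ and large $r$. By \textbf{A3}, the upper limit in \eqref{eq:lil} is at most $\beta^2$, and we let $\beta\downarrow1$.

For $j<p$ we have $(\Lambda_n(p)-\Lambda_n(j))/(p-j)\ge g_{n,p}/p$, which is at least of order $n$ by \textbf{A2}. On the other hand $a_nT(y_n)=o(n)$. Hence, almost surely for large $n$, no face of the vector of gains contains both $p$ and $p+1$. The faces after $p$ are those of $\kappa y_n$, and those up to $p$ have slopes larger than $a_n\kappa T(y_n)$.

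It follows that $\widehat C_n=\kappa C(y_n)$, provided $k_n\le N_n$ for the threshold rule, and provided $\ell(y_n)>p$ for the largest jump. Under this proviso,
\begin{equation}\label{eq:red}
\widehat p_n\ge p,\qquad\text{and}\qquad \widehat p_n>p\iff T(y_n)>a_nC(y_n).
\end{equation}

\subsubsection{The Minimal Constant}

For $(N,k)=(N_n,k_n)$ and $x\neq1$ we have $v(x)/\lambda_n\to J(x)$, where $J=2\sqrt{\gamma I}$ in case 1 and $J=\gamma I$ in case 2. Indeed, in case 1, $N_n\log N_n/\lambda_n^2\to2\gamma$. With $J(1)=0$, in both cases
\begin{equation}\label{eq:cmin}
c_{min}=\sup_{0<x\le1}\frac{1-J(x)}{x}.
\end{equation}
In case 2 this follows from $\min_{0<x\le1}\{cx+\gamma I(x)\}=\frac\gamma2\log(1+2c/\gamma)$.

On $(0,1]$ we have $2\sqrt{I(x)}\ge1-x$, and the two sides are equivalent as $x\to1$. So in case 1, $c_{min}=1$ exactly when $\gamma\ge1$. In case 2, $e^{2/\gamma}-1>2/\gamma$ for finite $\gamma$. This proves the last assertion of the theorem.

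\subsubsection{Consistency Above the Minimal Constant}\label{sec:above}

Assume $\gamma>0$. Call $\{n:e^r\le n<e^{r+1}\}$ the $r$th epoch. For large $r$, we have $N_n\ge b\log r$ throughout this epoch.

The processes $U_i(\tau)=e^{-\tau/2}W_i(e^\tau)$ are independent stationary Ornstein--Uhlenbeck processes. Divide $[r,r+1)$ into $N^{14}$ equal cells. Outside an event of probability at most $AN^{15}e^{-N^2/A}$, each $U_i$ with $i\le N$ is bounded by $N$ at the left endpoints of the cells and oscillates by at most $N^{-6}$ on each cell. These probabilities are summable over $r$ and $N\ge b\log r$. Also $n^{-\delta}=o(N_n^{-5})$ by \textbf{A1}. Hence, almost surely for large $n$, the vector $y_n$ is within $N_n^{-4}$ of $(U_i(\tau)^2)_{i\le N_n}$ for one of the $N_n^{14}$ endpoints $\tau$ of its epoch. For fixed $\tau$, this last vector has the law of $Z$.

There are at most $N$ values of $k$ for each $N$. A union bound and the Borel--Cantelli lemma now give the following principle.

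\medskip
\noindent\emph{Suppose that sets $\mathcal E_{N,k,r}$ satisfy $\P^*(\mathcal E_{N,k,r})\le N^{-17}r^{-1-b}$ for large $r$ and all pairs $(N,k)$ occurring in the $r$th epoch. Then almost surely $y_n$ lies outside the corresponding set for all large $n$.}
\medskip

Since $v(x)/\log N\to\infty$, the factor $N^{-17}$ is absorbed by the exponential bounds of Proposition \ref{pr:ld}. Parts (i), (iv) and (iii) give, almost surely for large $n$,
\begin{align}
&C(y_n)>x\ \text{ or }\ T(y_n)<2u\lambda_n&&\text{if }x<1,\ u\ge0,\ u+J(x)>1,\label{eq:a}\\
&\ell(y_n)>p,\label{eq:b}\\
&C(y_n)<x&&\text{if }x>1\text{ and }\gamma=\infty.\label{eq:c}
\end{align}
By \eqref{eq:b}, we may use \eqref{eq:red}.

Let $c>c'>c_{min}$ and $q=c'/c$. Choose $i_0\ge 1$ with $J(q^{i_0})>1$. If $T(y_n)>2c\lambda_nC(y_n)$, one of the following occurs.
\begin{itemize}
\item $C(y_n)>q$. Then $T(y_n)>2c'\lambda_n$, which is eventually excluded by \eqref{eq:lil} since $c'>1$.
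\item $q^{i+1}<C(y_n)\le q^i$ with $1\le i<i_0$. Then $T(y_n)>2c'q^i\lambda_n$. This is eventually excluded by \eqref{eq:a}, since $c'q^i+J(q^i)>1$ by \eqref{eq:cmin}.
\item $C(y_n)\le q^{i_0}$. This is eventually excluded by \eqref{eq:a} with $u=0$.
\end{itemize}
So $\widehat p_n=p$ for all large $n$.

\subsubsection{Overfitting Below the Minimal Constant}\label{sec:below}

Let $c<c_{min}$. If $\gamma=\infty$, the conclusion follows from \eqref{eq:lil}, \eqref{eq:red}, \eqref{eq:b} and \eqref{eq:c}.

If $\gamma<\infty$, there are $x\in(0,1)$ and $u>cx$ with $u+J(x)<1$. Choose $\beta>1$ with $\beta(u+J(x))<1$, and set $n_i=\lceil\exp(i^\beta)\rceil$. The vectors
\[
Z^{(i)}=\Big(\frac{(W_j(n_i)-W_j(n_{i-1}))^2}{n_i-n_{i-1}}\Big)_{j\le N_{n_i}}
\]
are independent and have independent $\chi_1^2$ coordinates. Since $\lambda_{n_i}\sim\beta\log i$, Proposition \ref{pr:ld}(ii) shows that the event
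\begin{equation}\label{eq:Ei}
C(Z^{(i)})\le x,\qquad T(Z^{(i)})\ge2u\lambda_{n_i},\qquad\ell(Z^{(i)})>p
\end{equation}
has probability at least $1/i$ for large $i$. It therefore occurs infinitely often, almost surely.

It remains to pass from $Z^{(i)}$ to $y_{n_i}$. For large $i$ we have $N:=N_{n_i}\le i^\beta$ and $n_{i-1}/n_i\le2\exp(-i^{\beta-1})$. Almost surely, $|W_j(t)|\le i\sqrt t$ for $t\in\{n_{i-1},n_i\}$, all $j\le N$ and all large $i$. With \textbf{A3}, this gives
\begin{equation}\label{eq:close}
|y_{n_i}-Z^{(i)}|_\infty\le\eta_i:=\exp(-i^{\beta-1}/4)\quad\text{for large }i.
\end{equation}

By \eqref{eq:face}, the partition into faces is determined by the ordering of the means over intervals of indices. For two distinct intervals, the difference of the means is a linear form with a coefficient of modulus at least $1/N$. A $\chi_1^2$ variable falls in a given interval of length $w$ with probability at most $\sqrt w$. So the probability that two of the means of $Z^{(i)}$ are within $2\eta_i$ of each other is at most $N^4\sqrt{4N\eta_i}$, which is summable in $i$.

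Thus $y_{n_i}$ and $Z^{(i)}$ eventually have the same partition into faces, with slopes differing by at most $\eta_i$. Since $u>cx$, \eqref{eq:Ei} and \eqref{eq:red} give $\widehat p_{n_i}>p$ infinitely often. \qed

\subsection{Proof of Theorem \ref{th:fix}}

Write $N=K-p$. For the threshold rule, with $\Sigma(y)=y_{N-k+1}+\cdots+y_N$,
\begin{equation}\label{eq:sand}
\Sigma(y)/N\le C(y)\le T(y_{N-k+1},\ldots,y_N)\le\Sigma(y).
\end{equation}
The first inequality holds because the last $k$ indices lie in faces of slope at most $C(y)$. The second holds because a final segment of a face has mean at least the slope of that face. Let $R(t)$ be the Euclidean norm of $(W_{N-k+1},\ldots,W_N)(t)$. Then $\Sigma(y_n)=R(n)^2/n+O(n^{-\delta})$, and $a_nn^{-\delta}\to0$.

\medskip
\noindent\emph{Convergent series.} Here $k\ge3$ and $a_n\to\infty$. Put
\[
G_r=2^{-r}\max_{t\le2^{r+1}}\sum_{i\le N-k}W_i(t)^2 .
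\]
This variable is independent of $R$, its law does not depend on $r$, and it has moments of all orders. Suppose $\widehat p_n>p$ with $2^r\le n<2^{r+1}$ and $r$ large. By \eqref{eq:red} and \eqref{eq:sand}, $(a_n/N-1)\Sigma(y_n)\le\sum_{i\le N-k}y_{n,i}$. Hence
\begin{equation}\label{eq:hit}
2^{-r}\inf_{t\ge2^r}R(t)^2\le4N(1+G_r)/a_{2^r}.
\end{equation}
Brownian motion in $\R^k$ started at $z$ hits the centered ball of radius $\rho$ with probability $\min\{1,(\rho/|z|)^{k-2}\}$, and $\E R(1)^{2-k}<\infty$. Conditioning on $G_r$, we find that \eqref{eq:hit} has probability at most $Aa_{2^r}^{1-k/2}$. This is summable by \eqref{eq:test} and monotonicity, which proves strong consistency.

\medskip
\noindent\emph{Divergent series.} The Dvoretzky--Erd\H{o}s test \cite{DE} states that if $k\ge3$, $\varphi$ is positive and nonincreasing, and $\int^\infty\varphi(t)^{k-2}dt/t=\infty$, then almost surely $R(t)\le\sqrt t\,\varphi(t)$ for arbitrarily large $t$. Apply it to $\varphi(t)=a_{\lceil t\rceil}^{-1/2}$. For $k\le2$ the same conclusion follows from recurrence.

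Replacing $t$ by $\lceil t\rceil$ changes $R$ by $O(\sqrt{\log t})$. So the set $\mathcal N$ of integers $n$ with $a_nR(n)^2/n\le2$ is almost surely infinite. It is independent of $W_1$, because $k<N$. Along any deterministic infinite set of integers, $\limsup W_1(n)^2/n=\infty$ almost surely, by the zero--one law. Hence there are infinitely many $n\in\mathcal N$ with $T(y_n)>3\ge a_nC(y_n)$, and \eqref{eq:red} applies.

\medskip
\noindent\emph{Largest jump.} Define $R$ with $k=2$. By recurrence, the law of the iterated logarithm and continuity, $R(t)=t^{1/2-\delta/4}$ for arbitrarily large $t$. So there is an infinite sequence of integers $n$, determined by $R$, along which $R(n)^2/n\sim n^{-\delta/2}$. For such $n$ consider the event
\[
W_N(n)^2\ge2W_{N-1}(n)^2,\qquad |W_i(n)^2/n-(N-i)|\le1/4\quad(1\le i\le N-2).
\]
By rotation invariance and independence, its conditional probability given $R$ is a positive constant. By Fatou's lemma, it occurs infinitely often with positive probability.

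When it occurs and $n$ is large, $y_n$ has $N-2$ faces of length one, followed by a face of length two and slope $O(n^{-\delta/2})$. If the rule picks this last face, then $a_n\widehat C_n=o(1)$ while $T(y_n)\ge1$, so $\widehat p_n>p$. Otherwise it picks a face contained in $\{1,\ldots,p\}$, and $\widehat p_n\le\widehat\jmath_n(\widehat C_n)<p$. \qed

\subsection{Proof of Theorem \ref{th:opt}}

Write $\Phi(y)$ for $\Phi_k$ applied to the last $k$ coordinates of $y$. By Section \ref{sec:red}, it suffices to show that $T(y_n)>a_n\Phi(y_n)$ infinitely often.

For fixed $k$, we have $\Phi(y)\le\Phi_k(1,\ldots,1)\Sigma(y)$. Along the set $\mathcal N$ above, $a_n\Phi(y_n)$ is therefore bounded, while $T(y_n)$ is not.

Now let $k_n\to\infty$ and let $\mu$ be the mean of the last $k$ coordinates of $Z$. The variables $\mu$ and $\Phi(Z)/\mu$ are independent, as the radius and the direction of a standard Gaussian vector are. Moreover $\mu\to1$ in probability. For $x'<x<1$, Cram\'er's theorem gives
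\[
\P(\Phi(Z)\le x)\ge\P(\Phi(Z)/\mu\le x/x')\,\P(\mu\le x')=e^{-(1+o(1))kI(x')}.
\]
Let $x'\uparrow x$ and intersect with the independent event $\{Z_1\ge2u\}$. The event $\{\Phi(Z)\le x,\ T(Z)\ge2u\}$ then satisfies the lower bound of Proposition \ref{pr:ld}(ii). As in Section \ref{sec:below}, we get $\Phi(Z^{(i)})\le x$ and $T(Z^{(i)})\ge2u\lambda_{n_i}$ infinitely often, with $u>cx$.

By Borel--Cantelli, all coordinates of $Z^{(i)}$ eventually exceed $\sqrt{\eta_i}$. Then \eqref{eq:close}, monotonicity and homogeneity give $\Phi(y_{n_i})\le(1+\sqrt{\eta_i})\Phi(Z^{(i)})$, and the result follows. \qed

\subsection{Proof of Theorem \ref{th:aic}}

With probability tending to one, $y_n$ is within $N_n^{-4}$ of a vector distributed as $Z$. By Proposition \ref{pr:ld}, $C(y_n)\to1$ in probability and $\P(\ell(y_n)>p)\to1$. Also $T(y_n)$ converges in law to $T_\infty=\sup_{j\ge1}(Z_1+\cdots+Z_j)/j$. The Sparre Andersen--Spitzer formula \cite[XII.7]{Fel} gives
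\begin{equation}\label{eq:spitzer}
\P(T_\infty\le s)=\exp\Big(-\sum_{j\ge1}\frac{\P(\chi^2_j>sj)}j\Big),
\end{equation}
which is positive and continuous for $s>1$. Conclude by \eqref{eq:red}. \qed

\subsection{Proof of Proposition \ref{pr:ld}}

We use the following consequence of \cite[Theorem 1]{AP}. \emph{For $N$ i.i.d.\ variables with a continuous law, the unordered collection of the (length, slope) pairs of the faces can be generated as follows. The lengths are the cycle lengths of a uniform permutation of $N$ elements. Given the lengths, the slopes are independent, and the slope attached to a length $m$ is distributed as the mean of $m$ of the variables.}

The cycle lengths can be drawn one after the other, each uniform between $1$ and the number of elements left. Let $r=\lfloor N/m\rfloor$. After $i<r$ draws of size at most $m$, the next is at most $m$ with probability at most $m/(N-im)\le1/(r-i)$. Thus
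\begin{equation}\label{eq:cyc}
\P(\ell\le m)\le1/\lfloor N/m\rfloor!\,.
\end{equation}
Together with Lemma \ref{lem:smooth} below, this proves (iv).

\medskip
\noindent\emph{Proof of (i).} Let $\overline Z$ be as in Lemma \ref{lem:smooth}, and put $x_N=x+7N^{-3}$, which is less than $1$ for large $N$. It suffices to bound
\[
P:=\P\big(C(\overline Z)\le x_N,\ T(\overline Z)\ge2u\big).
\]
Let $\mu_{(m)}$ be the mean of $m$ coordinates of $\overline Z$. Chernoff's bound, combined with Jensen's inequality for the second estimate, gives for large $N$ and every $m$
\[
\P(\mu_{(m)}\le x_N)\le e^{-(1-\eps)mI(x)},\qquad\P(\mu_{(m)}\ge2u)\le Ae^{-(1-\eps)u}.
\]
If $u>1$, the faces defining $C$ and $T$ are distinct. If $u\le1$, we drop the condition on $T$, which only changes $A$ in what follows.

For the threshold rule, the event then requires an initial segment of mean at least $2u$ and a disjoint final segment of length at least $k$ and mean at most $x_N$. So $P\le AN^2e^{-(1-\eps)(u+kI(x))}$.

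For the largest jump, condition on the lengths, sum over pairs of faces, and use \eqref{eq:cyc}:
\[
P\le AN^2e^{-(1-\eps)u}\sum_{m=1}^N\frac{e^{-(1-\eps)mI(x)}}{\lfloor N/m\rfloor!}.
\]
If $m\ge\sqrt N\log N$, then $mI(x)\ge v(x)$ for large $N$. Uniformly over the smaller $m$, Stirling's formula gives $\log\lfloor N/m\rfloor!\ge(1-\eps)N\log N/(2m)$ for large $N$, and
\begin{equation}\label{eq:amgm}
mI(x)+\frac{N\log N}{2m}\ge\sqrt{2I(x)N\log N}=v(x).
\end{equation}
(This balance is familiar from the theory of smooth numbers.) For both rules we obtain $P\le AN^3e^{-(1-\eps)(u+v(x))}$. Since $\log N=o(v(x))$ and $\eps$ is arbitrary, (i) follows.

\medskip
\noindent\emph{Proof of (iii).} Now use $\P(\mu_{(m)}\ge x)\le e^{-(1-\eps)mI(x)}$. For the largest jump the computation above applies, without the condition on $T$. For the threshold rule, $C\ge x$ requires an initial segment of length greater than $N-k$ and mean at least $x$, and $N-k\ge bk$.

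\medskip
\noindent\emph{Proof of (ii).} We have $\P(Z_1\ge2u)\ge be^{-(1+\eps)u}$ for all $u\ge0$. By Cram\'er's theorem, $\P(\chi_m^2\le mx)=e^{-(1+o(1))mI(x)}$.

For the threshold rule, require that $Z_1\ge2u$ and that $(Z_{N-k+1},\ldots,Z_N)$ has a single face, of slope at most $x$. These events are independent, and the second has probability $\P(\chi^2_k\le kx)/k$. It implies $C(Z)\le x$ by \eqref{eq:sand}. It also forces the last $k$ indices into one face of $Z$, so $\ell(Z)\ge k>\sqrt N$.

For the largest jump, take $m=\lceil\sqrt{N\log N/(2I(x))}\,\rceil$, which gives asymptotic equality in \eqref{eq:amgm}. Require that:
\begin{itemize}
\item the first cycle drawn has length $1$ and slope at least $2u$;
\item the second has length $m+1$ and slope at most $x$;
\item each later cycle has length in $[(1-\eps)m,m]$, as long as more than $m$ elements remain.
\end{itemize}
The second cycle is then the unique longest one, and $m>\sqrt N$. The probability of these requirements is at least
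\[
N^{-2}\,\P(Z_1\ge2u)\,\P\big(\chi^2_{m+1}\le(m+1)x\big)\,(\eps m/N)^{N/((1-\eps)m)}.
\]
Since $\log(N/m)\sim\frac12\log N$ and $\eps$ is arbitrary, (ii) follows. \qed

\subsection{Proof of Proposition \ref{pr:ex}}

\noindent\emph{Orthonormal regressors.} Let $Y_{t,0},Y_{t,1},\ldots$ be the Gram--Schmidt orthonormalization in $L^2$ of $1,h(X_{t-1}),h(X_{t-2}),\ldots$. Put $\nu=\E\,\mathrm{Var}(h(X_0)\mid\xi_t,\,t<0)>0$. The Gram matrix of the first $j+1$ regressors has trace at most $A(j+1)$. Its determinant is at least $\nu^j$, as one sees by orthogonalizing in chronological order. By the arithmetic--geometric mean inequality, its least eigenvalue is at least $e^{-A(j+1)}$. The coefficients of $Y_{t,j}$ are therefore at most $e^{A(j+1)}$.

If $\xi_0$ is replaced by an independent copy, $h(X_t)$ changes by at most $Ae^{-bt}$ in $L^4$. This follows from the moving average expansion in the first family, and from the contraction condition in the second. For a centered stationary causal function of $(\xi_t)$, the $L^2$ norm of a sum of $m$ consecutive terms is at most $\sqrt m$ times the sum over $t$ of the $L^2$ norms of these changes \cite{Wu}. Applied to products of two regressors, this gives, for $i\le j$,
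\begin{equation}\label{eq:Y}
\|Y_{t,j}\|_4\le e^{A(j+1)},\qquad\Big\|\sum_{t=1}^m(Y_{t,i}Y_{t,j}-\mathbf 1_{i=j})\Big\|_2\le e^{A(j+1)}\sqrt m .
\end{equation}
In the second family we also have $|Y_{t,j}|\le e^{A(j+1)}$.

\medskip
\noindent\emph{Expansion of the contrast.} With $d=u_t(\theta)-u_t(\theta^*)$,
\[
q_t(\theta)-q_t(\theta^*)=-\alpha\zeta_td+\tfrac12\omega_td^2+\text{remainder}.
\]
In the first family $\alpha=2\sigma$, $\zeta_t=\xi_t$, $\omega_t=2$, and there is no remainder. In the second, $\alpha=\sqrt{\mu_4-1}$, $\zeta_t=(\xi_t^2-1)/\alpha$, $\omega_t=\xi_t^2$, and the remainder is $O(\omega_t|d|^3)$ for $|d|\le1$. In both cases $\zeta_t$ is centered, with unit variance and a finite fourth moment, and $\kappa=\alpha^2/(2\E\omega_0)$. Put $S_{m,j}=\sum_{t=1}^m\zeta_tY_{t,j}$.

We use the following observation. Suppose that $\|\max_{m\le n}|R_{m,j}|\|_2\le e^{A(j+1)}n^a\log(2n)$ for all $n$ and $j$. Since $K_n=o(\log n)$, Markov's inequality and Borel--Cantelli along the powers of two give $\max_{m\le n,\,j\le K_n}|R_{m,j}|\le n^{a+o(1)}$ almost surely.

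By Doob's inequality, this applies to $S_{m,j}$ with $a=1/2$. It applies with the same $a$ to the sums $\sum_{t\le m}(\omega_tY_{t,i}Y_{t,j}-\E\omega_0\mathbf 1_{i=j})$, $i\le j$. Indeed, each is a martingale plus a multiple of the sum in \eqref{eq:Y}, whose maximum is controlled by stationarity and dyadic decomposition. Finally, it applies with $a=9/20$ to the error in Lemma \ref{lem:asip}.

For $p\le j\le K_n$, parametrize $m_j$ by $d=\sum_{i\le j}z_iY_{t,i}$ with $z\in\R^{j+1}$. Let $Q(z)=-2(L_n(\theta)-L_n(\theta^*))$ and $\widetilde S=(S_{n,i}-S_{K_n,i})_{i\le j}$. Almost surely, uniformly in $j$ and in $|z|\le n^{-2/5}$,
\[
Q(z)=-\alpha z^\top\widetilde S+\tfrac12n\,\E\omega_0\,|z|^2+O\big(n^{1/2+o(1)}|z|^2+n^{1+o(1)}|z|^3\big).
\]
The error is $O(n^{-1/6})$, and $|\widetilde S|\le n^{1/2+o(1)}$. So for large $n$, $Q$ is positive on the boundary of this ball, and the quadratic part has its minimum inside. As $Q$ is convex and $Q(0)=0$, its global minimum is $-\kappa|\widetilde S|^2/n+O(n^{-1/6})$.

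Take differences in $j$, and use Lemma \ref{lem:asip} together with $\max_{j\le K_n}|B_j(K_n)|=O(\log n)$ a.s. This gives
\[
\max_{p<j\le K_n}\big|g_{n,j}-\kappa B_j(n)^2/n\big|\le n^{-1/20+o(1)}\quad a.s.,
\]
which is \textbf{A3} with $W_i=B_{p+i}$ and $\delta=1/25$.

For the fixed dimension $j=p\ge1$, the same expansion holds on a fixed small ball, with cubic remainder at most $An|z|^3$. Hence, for small fixed $\rho>0$, eventually $Q\ge n\E\omega_0\rho^2/4$ on $|z|=\rho$, and by convexity on $|z|\ge\rho$. Since $\theta_p^*\ne0$, the model $m_{p-1}$ lies in this region when $\rho$ is small. This proves \textbf{A2}. \qed

\subsection{Technical Lemmas}

For $\mathcal E\subset\R_+^N$, let $\mathcal E^+$ be the set of vectors that have the same partition into faces as some $y\in\mathcal E$, and whose slopes exceed those of $y$ by amounts in $[0,7N^{-3}]$. All the sets used above are semialgebraic, so no question of measurability arises.

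\begin{lemma}\label{lem:smooth}
For each $N$ there is a vector $\overline Z$ of $N$ i.i.d.\ variables with a density on $\R_+$ such that $\P^*(\mathcal E)\le e^5\,\P(\overline Z\in\mathcal E^+)$ for every semialgebraic $\mathcal E$. Moreover, $\E e^{t\overline Z_1}\to(1-2t)^{-1/2}$ as $N\to\infty$, for every $t<1/2$.
\end{lemma}

\begin{proof}
Let $\eta=N^{-4}$ and $w=5N\eta$. Obtain $Z'$ from $Z$ by replacing each coordinate smaller than $\eta$ with an independent uniform variable on $(0,\eta)$. The density $f$ of $Z'_1$ is nonincreasing on $\R_+$, and $f(0)\le\eta^{-1/2}$.

For $z\ge0$ put $\overline f(z)=f((z-w)_+)$. Then $\int\overline f=1+wf(0)\le1+5/N$. Let $\overline Z_1$ have density $\overline f/\int\overline f$. Its law is a mixture of that of $Z'_1+w$ and, with weight at most $5/N$, the uniform law on $(0,w)$. This gives the convergence of the Laplace transforms. For $\psi\in[0,w]^N$, the density of $Z'_i+\psi_i$ is at most $\overline f$. Therefore
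\begin{equation}\label{eq:dom}
\P(Z'+\psi\in\cdot\,)\le(1+5/N)^N\,\P(\overline Z\in\cdot\,)\le e^5\,\P(\overline Z\in\cdot\,).
\end{equation}

Let $\pi$ be a partition of $\{1,\ldots,N\}$ into consecutive blocks of lengths $l_1,\ldots,l_r$, and let $\mathcal F_\pi$ be the set of vectors whose partition into faces is $\pi$. For $i$ in the $j$th block, define
\[
\psi_i^\pi=5\eta\,\big(r-j+l_j\mathbf 1\{i\text{ is the last index of the block}\}\big)\in[0,w].
\]
Suppose that $y\in\mathcal E\cap\mathcal F_\pi$ and $|y-Z|_\infty\le\eta$. Adding $\psi^\pi$ to $y$ raises the mean of the $j$th block by $5\eta(r-j+1)$, and the means of its proper initial segments by $5\eta(r-j)$. So $y+\psi^\pi$ satisfies the inequalities in \eqref{eq:face} with a margin of $5\eta$. Replacing $y$ by $Z'$ moves each mean by at most $2\eta$. Hence $Z'+\psi^\pi\in\mathcal E^+\cap\mathcal F_\pi$.

The sets $\mathcal F_\pi$ are disjoint, so \eqref{eq:dom} gives
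\[
\P^*(\mathcal E)\le\sum_\pi\P(Z'+\psi^\pi\in\mathcal E^+\cap\mathcal F_\pi)\le e^5\sum_\pi\P(\overline Z\in\mathcal E^+\cap\mathcal F_\pi)=e^5\,\P(\overline Z\in\mathcal E^+).\qedhere
\]
\end{proof}

The last lemma uses standard embedding methods. We include the proof because the dependence on $j$ is needed.

\begin{lemma}\label{lem:asip}
In the setting of Proposition \ref{pr:ex}, the process can be defined together with independent standard Brownian motions $B_0,B_1,\ldots$ so that, for all $j$ and $n$,
\[
\Big\|\max_{m\le n}|S_{m,j}-B_j(m)|\Big\|_2\le e^{A(j+1)}n^{9/20}.
\]
\end{lemma}

\begin{proof}
By Skorokhod's embedding, write $\zeta_t=B(\tau_t)-B(\tau_{t-1})$ for $t\ge1$. Here $B$ is a Brownian motion independent of $(\xi_t)_{t\le0}$, and the pairs $(\zeta_t,\tau_t-\tau_{t-1})$ are i.i.d.\ with $\E\tau_1=1$ and $\E\tau_1^2<\infty$. The variable $\xi_t$ is recovered from $\zeta_t$ and an independent randomization. Integrate against $B$ the process equal to $Y_{t,j}$ on $(\tau_{t-1},\tau_t]$. This gives a continuous martingale whose value at $\tau_m$ is $S_{m,j}$.

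Consider the $i$th time block $(i-1)^2<t\le i^2$, of length $\Delta=2i-1$, and the coordinates $j\le\eps\log\Delta$. Let $\mathcal S$ be the vector of these martingales, restarted at the beginning of the block. Its bracket at the end of the block is $V=\sum_t(\tau_t-\tau_{t-1})Y_tY_t^\top$. The terms $(\tau_t-\tau_{t-1}-1)Y_tY_t^\top$ are martingale differences. So for a small fixed $\eps$, \eqref{eq:Y} gives, in Frobenius norm,
\[
\E\|V-\Delta\,\mathrm{Id}\|^2\le A\Delta^{1.01}.
\]

Put $\Delta'=\Delta+\Delta^{3/4}$. Stop $\mathcal S$ at the end of the block, or earlier if the largest eigenvalue of its bracket reaches $\Delta'$. Denote the stopped value and bracket by $\mathcal S^\circ$ and $V^\circ$. With a new independent standard Gaussian vector $G$, set
\[
\Gamma=\mathcal S^\circ+(\Delta'\,\mathrm{Id}-V^\circ)^{1/2}G .
\]
For each vector $z$, the stopped process $\exp(\sqrt{-1}\,z^\top\mathcal S+\frac12z^\top\langle\mathcal S\rangle z)$ is a bounded martingale. It follows that $\Gamma$ has law $\mathcal N(0,\Delta'\,\mathrm{Id})$ and is independent of everything preceding the block.

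Early stopping has probability at most $A\Delta^{-0.49}$. By Cauchy--Schwarz, $\E(V_{jj}-V^\circ_{jj})\le A\Delta^{4/5}$. Since $\E V_{jj}=\Delta$, the mean square difference between $\Gamma_j$ and the increment of $S_{\cdot,j}$ over the block is
\[
\E(V_{jj}-V_{jj}^\circ)+\E(\Delta'-V^\circ_{jj})\le A\Delta^{4/5}.
\]
This bound is preserved when $\Gamma$ is multiplied by $\sqrt{\Delta/\Delta'}$. Take the rescaled coordinates as the increments of the $B_j$ over the block. Use independent $\mathcal N(0,\Delta)$ increments for $j>\eps\log\Delta$, and interpolate with independent Brownian bridges. The $B_j$ are then independent standard Brownian motions.

For fixed $j$, the errors over successive blocks are martingale differences. The blocks with $\eps\log\Delta<j$ contribute a total variance of at most $e^{A(j+1)}$. The other blocks that meet $[1,n]$ contribute at most $A\sum_{i\le\sqrt n+1}i^{4/5}\le An^{9/10}$. Doob's inequality gives the stated bound at the ends of the blocks.

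Inside a block, the maximal fluctuations of $S_{\cdot,j}$ and $B_j$ have fourth moments at most $e^{A(j+1)}\Delta^2$, by Burkholder's inequality. Summing over the blocks, the largest fluctuation has $L^4$ norm at most $e^{A(j+1)}n^{3/8}$. This completes the proof.
\end{proof}

\end{document}
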